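# Parallelizing Reinforcement Learning under Shared Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

How much faster can $m$ agents learn a Markov decision process when they all face the same random outcomes? We study cooperative reinforcement learning with *non-fresh* randomness, where agents that take the same action in the same state at the same step incur the same cost and move to the same state. Lancewicki, Rosenberg and Mansour (2022) introduced this model and left open its optimal regret under unknown transitions. For stochastic costs, with $S$ states, $A$ actions, horizon $H$ and $K$ episodes, we show that the minimax regret per agent is
$$\tilde\Theta\Big(\min\Big\{HK,\ \sqrt{H^3SK\,(1+A/m)}\Big\}\Big)$$
for every $K$ and $m$, with no burn-in term. Cooperation therefore speeds up worst-case learning by a factor of $\min\{m,A\}$, up to logarithms. Our algorithm runs in polynomial time. It explores the actions of each state together, in polylogarithmically many batches, and it is optimistic only on average over time.

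## 1 Introduction

Reinforcement learning systems often collect experience with many agents at once. The agents act in one environment, pool their observations, and improve a common policy. Most guarantees for such systems assume that each agent receives its own independent draw of the environment's randomness. This assumption can fail. Vehicles that take the same road at the same time meet the same traffic, and simulator rollouts that share a random seed see the same transitions (Ng and Jordan, 2000). In these settings, a hundred agents that make the same decisions learn no more than one.

Lancewicki et al. (2022) formalized the distinction for episodic Markov decision processes (MDPs). They measure performance by the *regret* of each agent, its total expected cost in excess of the optimal policy's. With independent, or *fresh*, randomness, they showed that the optimal rate is $\sqrt{H^3SAK/m}$. With shared, or *non-fresh*, randomness, their upper and lower bounds for stochastic costs are
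$$\tilde O\Big(\sqrt{H^5SK}+\sqrt{H^7SAK/\sqrt m}\Big)\qquad\text{and}\qquad\Omega\Big(\sqrt{H^2SK}+\sqrt{H^3SAK/m}\Big),$$
where we omit further terms of the upper bound. The two differ polynomially in both $m$ and $H$, and closing the gap was left as an open problem.

The difficulty comes from two competing needs. To reach a distant, poorly known state, agents must agree on a long sequence of actions. To obtain distinct samples, they must disagree. A deterministic optimistic policy meets the first need but sends every agent along one trajectory. A uniformly random policy meets the second but may take exponentially long to reach the states that matter.

We determine the optimal regret for stochastic costs, up to logarithmic factors, in all five parameters.

- We develop Batch Cooperative Value Iteration (B-CVI), whose regret per agent is $\tilde O(\sqrt{H^3SK(1+A/m)})$ for all $K$ and $m$. All agents follow the same randomized Markov policy, and they do not coordinate during an episode.
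- We prove a matching lower bound of $\Omega(\min\{HK,\sqrt{H^3SK(1+A/m)}\})$. For large $m$, this exceeds the previous lower bound by a factor of $\sqrt H$.

The main idea is to give exploration bonuses to *sets* of actions. A set earns its bonus only if the agents spread uniformly over it, so all its members are sampled together. The resulting value estimates need not be optimistic in any given episode. We choose the sets so that the estimates are optimistic on average over the episodes, which suffices for regret. Sampling actions together also means that each state refreshes its data only polylogarithmically many times, and we use this to remove the burn-in.

## 2 Related Work

For a single agent, Azar et al. (2017) attained the minimax rate for large $K$, and Domingues et al. (2021) proved the $\Omega(\sqrt{H^3SAK})$ lower bound for step-dependent transitions. Zhang et al. (2024) matched this bound for all $K$, and Zamir et al. (2026) sharpened the logarithmic factors. At $m=1$, our upper bound recovers the rate of Zhang et al. (2024) up to logarithms.

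Learning with many agents has been studied as concurrent reinforcement learning (Guo and Brunskill, 2015; Dimakopoulou and Van Roy, 2018; Bai et al., 2019), multi-batch reinforcement learning (Zhang et al., 2022), and cooperative reward-free exploration (Barnea et al., 2026). These works use independent trajectories. The closest work to ours is Lancewicki et al. (2022), whose algorithm for non-fresh randomness adds random deviations to an optimistic policy. Lemma A.4 below is a form of their bound on the probability that some agent visits a given state-action pair. We know of no later improvement of their bounds in this model. The factor $1+A/m$ also appears in cooperative bandits (Cesa-Bianchi et al., 2019), where there are no states to reach.

Several of our tools have earlier sources. Refreshing estimates only when a play count reaches a geometrically growing threshold is due to Jaksch et al. (2010) for optimistic policies, and Karbasi et al. (2021) use it to batch a randomized policy. Uniform play over a shrinking set is standard in action elimination (Even-Dar et al., 2006; Cohen et al., 2016). The decomposition of regret into per-state comparisons with a fixed action appears in Even-Dar et al. (2009). Our union bound over update times adapts the *profile* argument of Zhang et al. (2024). Their profiles have an entry for every state-action pair, whereas ours need entries only for states. Finally, we protect a second sample by consulting it only through a pass/fail test, as in work on holdout reuse (Dwork et al., 2015; Blum and Hardt, 2015).

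## 3 Preliminaries and Problem Formulation

**Episodic MDP.** There are $S$ states, $A\ge2$ actions and $H$ steps. A pair $x=(h,s)$ is a *node* in layer $h$. Playing action $a$ at $x$ produces an *outcome* $(c,x')$ with unknown law $P_{x,a}$. Here $c\in[0,1]$ is a cost and $x'$ is a node in layer $h+1$, or the terminal node $\perp$ if $h=H$. Every episode starts at a fixed node $x_1$. We write $V^\pi$ for the expected total cost of a policy $\pi$, and $\pi^*$ for an optimal policy, whose cost is $V^*$. The probability that $\pi$ visits $x$ is $d^\pi(x)$.

**Non-Fresh Randomness.** Before episode $k$, the learner assigns a policy $\pi^{k,v}$ to each agent $v\in[m]$. The environment draws a *table* containing one outcome for every pair $(x,a)$, independently across pairs and episodes. Each agent follows its policy using its own random bits, and all agents read their outcomes from this one table. After the episode, the learner sees all $m$ trajectories. It thus obtains exactly one sample of $P_{x,a}$ if at least one agent played $a$ at $x$, and none otherwise.

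**Regret.** As in Lancewicki et al. (2022), the regret is that of the worst-off agent:
$$\mathcal R(K)=\max_{v\in[m]}\ \sum_{k=1}^K\big(V^{\pi^{k,v}}-V^*\big).$$
For a confidence parameter $\delta\in(0,1)$, we set
$$\kappa=1+A/m,\qquad L=\lceil\log_2(8SAHK/\delta)\rceil .$$
The notation $\tilde O$ hides powers of $L$.

## 4 Batch Cooperative Value Iteration

In this section and Appendix A, we divide all costs by $H$, except in the statements of the regret and accuracy guarantees. The cost remaining from layer $h$ is then at most $b_h=(H-h+1)/H\le1$.

B-CVI runs for $T=\lceil K/2\rceil$ *rounds*. In round $t$, it computes a cost-to-go estimate $J_t$ and a policy $\pi_t$ by backward induction from $J_t(\perp)=0$. All agents then follow $\pi_t$ for two episodes. The *pilot episode* is used only to count visits, and the *data episode* only to collect outcomes. The parameters are
$$\eta=\min\Big\{\frac1{20},\sqrt{\frac{HS\kappa L^7}{K}}\Big\},\qquad \lambda=4\ln(2A),\qquad \zeta_j=\frac{\sqrt{\eta2^{-j}}}{10},$$
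$$n_{i,j}=\big\lceil 12\cdot2^iL/\zeta_j^2\big\rceil,\qquad N_{i,j}=\lceil12\kappa\, n_{i,j+1}\rceil .$$
Every node keeps its own copy of the variables introduced below.

**Estimates.** A node may restart, and it is in *life* $i$ if it has restarted $i$ times. Each action has a *level* $\ell(a)\ge0$. The outcomes stored for $a$ during the current life go alternately to a *working* list and a *check* list.

Suppose that $x$ is in layer $h$ and $\ell(a)=j\ge1$. Evaluate $c+J_t(x')$ on the first $n_{i,j}$ outcomes of each list. Let $(\hat\mu,\hat\sigma^2)$ and $(\check\mu,\check\sigma^2)$ be the sample mean and unbiased sample variance for the working and check lists, respectively. The action *passes the test* if
$$|\hat\sigma-\check\sigma|\le2\zeta_j\qquad\text{and}\qquad|\hat\mu-\check\mu|\le2\zeta_j\hat\sigma+4\zeta_j^2. \tag{1}$$
Its estimated cost is
$$q_t(x,a)=\operatorname{clip}_{[0,b_h]}\big(\hat\mu-2\eta\hat\sigma^2+2^{-j-1}\big). \tag{2}$$
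At level $0$, we set $q_t(x,a)=b_h$. Notice that a low level raises the estimated cost. The incentive to explore comes from the next step.

**Offers.** A life is divided into *epochs* of lengths $\tau=1,2,4,\dots$. Lengths are measured in *active* rounds, which are those with $J_t(x)>0$. The *credit* $G(a)$ is the sum of $q_t(x,a)-J_t(x)$ over the active rounds of the current epoch so far. For $0\le j<L$, define
$$C_j=\{a:\ \ell(a)\le j,\ \ G(a)<2^{1-j}\tau\}. \tag{3}$$
The node compares the following *offers*:
$$\min_a q_t(x,a),\qquad\text{and}\qquad \frac1{|C_j|}\sum_{a\in C_j}q_t(x,a)-\lambda2^{-j}\ \ \text{ for each nonempty }C_j. \tag{4}$$
It selects the smallest, breaking ties by a fixed rule. If the first offer is selected, $\pi_t(\cdot\mid x)$ plays a minimizing action and the bonus is $\beta_t(x)=0$. Otherwise the node is in *mode* $j$, the distribution $\pi_t(\cdot\mid x)$ is uniform on $C_j$, and $\beta_t(x)=\lambda2^{-j}$.

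The threshold in (3) has a simple meaning. The cost of a level-$j$ action can be overestimated by $2^{-j}$ per round, and so by $2^{1-j}\tau$ over the next epoch. An action stays in $C_j$ until it either reaches a higher level or gathers enough credit to cover this error in advance.

**Batches.** The mode-$j$ rounds of one epoch form a *batch*. A counter $u_j$ records how many of their pilot episodes bring agent 1 to the node. The batch closes when $u_j$ reaches $N_{i,j}$, and all remaining members of $C_j$ then move to level $j+1$ together.

---

**Algorithm 1: Batch Cooperative Value Iteration (B-CVI)**

**Initialize:** At every node, set $i\leftarrow0$ and *reset* the node. A reset empties its lists, sets all $\ell(a)$, $G(a)$ and $u_j$ to $0$, and starts an epoch with $\tau=1$.

**For** $t=1,\dots,T$:

1. **Plan.** For $h=H,\dots,1$ and each node $x$ in layer $h$:
   - If an action of positive level fails (1), *restart*: set $i\leftarrow i+1$ and reset $x$.
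   - Compute $q_t(x,\cdot)$ and the sets $C_j$. Select the smallest offer in (4), which defines $\pi_t(\cdot\mid x)$ and $\beta_t(x)$.
   - Set $J_t(x)\leftarrow\max\{0,\text{selected offer}\}$.
   - If $J_t(x)>0$, add $q_t(x,a)-J_t(x)$ to $G(a)$ for every $a$.
2. **Pilot episode.** All agents follow $\pi_t$. At each node that agent 1 visits and that is in some mode $j$, increase $u_j$ by one.
3. **Data episode.** All agents follow $\pi_t$. Store the outcome of every pair $(x,a)$ played by at least one agent.
4. **Close batches.** Wherever $u_j$ has just reached $N_{i,j}$, set $\ell(a)\leftarrow j+1$ for all $a$ in the set $C_j$ from Step 1. If one of these actions has fewer than $2n_{i,j+1}$ stored outcomes, *abort* and play arbitrarily from then on.
5. **End epochs.** At each node whose epoch now contains $\tau$ active rounds, double $\tau$, set all $G(a)$ and $u_j$ to $0$, and start a new epoch.

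---

Planning takes $O(HSA(K+L))$ arithmetic operations per round.

**Regret Bounds.** We begin with the number of times a node changes the data it uses.

**Theorem 4.1.** *In every run of B-CVI, each node restarts fewer than $L$ times and closes at most $L^3$ batches.*

Appendix A.2 contains the proof. Our main result is the following.

**Theorem 4.2.** *For every MDP and all $K,m\ge1$, with probability at least $1-\delta$, B-CVI satisfies*
$$\mathcal R(K)=O\Big(L^{7/2}\sqrt{H^3SK(1+A/m)}\Big).$$

We prove it in Appendices A.3–A.6.

**Remark 4.3.** With $m=A$ agents, the regret is $\tilde O(\sqrt{H^3SK})$, which depends on $A$ only logarithmically. The earlier upper bound needs on the order of $A^2$ agents to remove its polynomial dependence on $A$ from the leading terms.

**Remark 4.4.** Dividing the regret by $K$ gives an accuracy guarantee. For every $\varepsilon\in(0,H]$, the uniform mixture of the policies played is $\varepsilon$-optimal after $\tilde O(H^3S(1+A/m)/\varepsilon^2)$ episodes, with probability at least $1-\delta$.

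## 5 Minimax Optimality

The next bound applies to every learner, including those that assign different or history-dependent policies to the agents.

**Theorem 5.1.** *There is a universal constant $c_0>0$ such that, for all $S\ge4$, $A\ge2$, $H\ge3$ and $K,m\ge1$, every learner has*
$$\mathbb E[\mathcal R(K)]\ge c_0\min\Big\{HK,\ \sqrt{H^3SK(1+A/m)}\Big\}$$
*on some MDP with known deterministic costs.*

The construction and its analysis are in Appendix B. Regret never exceeds $HK$, so Theorem 4.2 with $\delta=1/(2K)$ matches this bound in expectation, up to logarithmic factors.

**Remark 5.2.** The quantity $1+A/m$ is within a factor of two of $A/\min\{m,A\}$. Up to logarithms, shared randomness therefore costs nothing in the worst case while $m\le A$. Beyond that point, additional agents no longer improve the minimax rate.

## 6 Conclusion

We determined the minimax regret of cooperative reinforcement learning with non-fresh randomness and stochastic costs, up to logarithmic factors, for any number of agents and episodes. The upper bound combines bonuses on sets of actions with estimates that are optimistic on average. We did not optimize the constants or the logarithmic factors, and our results do not cover adversarial costs.

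# Appendices

## A Batch Cooperative Value Iteration

### A.1 Notations and Definitions

If $K$ is odd, we analyze one extra episode, which can only increase the regret. The definition of $L$ gives
$$L\ge4,\qquad SAHK\le\delta2^L/8,\qquad T\le K\le2^{L-4},\qquad e^{-L}\le\delta/8.$$
For every node $x$ in layer $h$, the algorithm ensures that
$$0\le J_t(x)\le\min_aq_t(x,a)\le b_h. \tag{5}$$
In particular, $c+J_t(x')\in[0,b_h]\subseteq[0,1]$ for every outcome at $x$.

**Definition A.1 (Accuracy).** Let $\mu_t(x,a)$ and $\sigma_t^2(x,a)$ be the mean and variance of $c+J_t(x')$ when $(c,x')\sim P_{x,a}$ and $J_t$ is held fixed. A level-$j$ sample with statistics $(\tilde\mu,\tilde\sigma^2)$ is *accurate at $J_t$* if
$$|\tilde\sigma-\sigma_t(x,a)|\le\zeta_j\qquad\text{and}\qquad|\tilde\mu-\mu_t(x,a)|\le\zeta_j\sigma_t(x,a)+\zeta_j^2 .$$

**Definition A.2 (Stacks and the ideal run).** For every $(x,a,i)$, independently draw an infinite i.i.d. *stack* of outcomes from $P_{x,a}$. When $(x,a)$ is played in a data episode during life $i$ of $x$, its outcome is the first unused entry of this stack. Odd entries are working entries, and even entries are check entries. Pilot episodes use separate, independent randomness. This construction gives the *real run* its correct law, because whether a table entry is read does not depend on its value.

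The *ideal run* is defined on the same probability space. It reads the required entries directly from the stacks, whether or not they have been collected, and it never aborts. Its decisions depend only on the entries it reads and on the pilot randomness. The two runs coincide unless the real run aborts.

### A.2 Number of Batches

**Lemma A.3.** *The following hold at every node, in the ideal run and in the real run up to an abort.*

1. *Levels never decrease within a life, and each $C_j$ can only shrink within an epoch.*
2. *In each epoch of life $i$, we have $u_j\le N_{i,j}$, and the mode-$j$ batch closes at most once.*
3. *All life indices and levels lie in $\{0,\dots,L-1\}$, and each life has at most $L$ epochs.*

*Proof.* Step 4 assigns level $j+1$ only to actions of level at most $j$. By (5), credits never decrease within an epoch. This proves the first claim. Once the mode-$j$ batch closes, $C_j$ is empty for the rest of the epoch, which proves the second.

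Closing a mode-$j$ batch in life $i$ requires $2^{i+j+1}\le N_{i,j}\le T$, so $i+j+1<L$. This bounds the levels. It also bounds the life indices, since a node can leave life $i$ only after closing a batch in that life. Finally, completing $r$ epochs takes at least $2^r-1$ rounds, so $r\le L-3$. ∎

**Proof of Theorem 4.1.** By Lemma A.3, a node has at most $L$ lives, each with at most $L$ epochs. Each epoch closes at most $L$ batches. ∎

### A.3 Supply of Samples

**Lemma A.4** (cf. Lancewicki et al., 2022). *Suppose that all agents follow a Markov policy $\pi$ with $\pi(a\mid x)\ge1/A$. Then some agent plays $a$ at $x$ with probability at least $d^\pi(x)/\kappa$.*

*Proof.* Given the table, the trajectories are i.i.d. Let $\rho$ be the conditional probability that one of them visits $x$, so that $\mathbb E\rho=d^\pi(x)$. Put $p=\pi(a\mid x)$. The function $\rho\mapsto1-(1-\rho p)^m$ is concave on $[0,1]$ and vanishes at $0$. Using $(1-p)^m\le1/(1+mp)$, we obtain
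$$\mathbb E\big[1-(1-\rho p)^m\big]\ge d^\pi(x)\big(1-(1-p)^m\big)\ge d^\pi(x)\frac{mp}{1+mp}\ge\frac{d^\pi(x)}{\kappa}.\qquad∎$$

**Lemma A.5.** *The real run aborts with probability at most $\delta/8$.*

*Proof.* Fix $(x,a,i)$. Call round $t$ *eligible* if the run has not aborted and, after planning, $x$ is in life $i$ and $\pi_t(a\mid x)\ge1/A$. In an eligible round, let $X_t$ indicate that agent 1 visits $x$ in the pilot episode, and let $Y_t$ indicate that $(x,a)$ is played in the data episode. In other rounds, set $X_t=Y_t=0$.

Condition on the past in an eligible round, and write $d=d^{\pi_t}(x)$. Then $X_t$ and $Y_t$ are independent, with means $d$ and at least $d/\kappa$ by Lemma A.4. Therefore
$$\mathbb E\,e^{X_t/(4\kappa)-Y_t}\le\exp\Big(d\big(e^{1/(4\kappa)}-1\big)-(1-e^{-1})\frac d\kappa\Big)\le1,$$
since $e^{1/(4\kappa)}-1\le1/(2\kappa)$. By Ville's inequality, with probability at least $1-e^{-2L}$,
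$$\sum_{t'\le t}Y_{t'}\ge\frac1{4\kappa}\sum_{t'\le t}X_{t'}-2L\qquad\text{for all }t. \tag{6}$$
A union bound over $(x,a,i)$ has failure probability at most $SAHL\,e^{-2L}\le\delta/8$.

Now suppose that a mode-$j$ batch closes at $x$ in life $i$, and that $a\in C_j$. By Lemma A.3, $a$ belonged to $C_j$ in every earlier round of that epoch. All $N_{i,j}$ counted rounds were therefore eligible. By (6), the number of stored outcomes for $a$ is at least $3n_{i,j+1}-2L\ge2n_{i,j+1}$, so the run does not abort. ∎

### A.4 Accuracy of the Estimates

This subsection concerns the ideal run. We use Theorems 3 and 10 of Maurer and Pontil (2009). Consider $n\ge2$ i.i.d. variables in $[0,1]$ with mean $\mu$ and variance $\sigma^2$, whose sample mean is $\tilde\mu$ and whose unbiased sample variance is $\tilde\sigma^2$. For every $y>0$, each of the inequalities
$$|\tilde\mu-\mu|\le\sigma\sqrt{2y/n}+\frac y{3n},\qquad|\tilde\sigma-\sigma|\le\sqrt{\frac{2y}{n-1}}$$
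holds with probability at least $1-2e^{-y}$.

Take $n=n_{i,j}$ and $y=3\cdot2^iL$, so that $2\sqrt{y/n}\le\zeta_j$. The two inequalities then imply accuracy. A union bound over rounds, actions and levels gives the following.

**Lemma A.6.** *Fix a node $x$ in layer $h$, a life $i$, and deterministic functions $J_1,\dots,J_T$ from the next layer to $[0,b_{h+1}]$. The probability that some working sample of $(x,i)$, for any action and any level $1\le j<L$, is inaccurate at some $J_t$ is at most*
$$4KAL\,e^{-3\cdot2^iL}\le e^{-2^iL}.$$
*The same holds for the check samples.*

The algorithm's functions $J_t$ depend on the data. We first handle this dependence for the check samples.

**Lemma A.7.** *Let $\mathcal E$ be the event that, in every test performed, the check sample is accurate at the current $J_t$. Then $\Pr(\mathcal E)\ge1-\delta/8$.*

*Proof.* Fix $(x,i)$. Modify the ideal run so that $x$ skips all tests in life $i$, and hence never leaves that life. The modified run never reads the check entries of the stacks $(x,\cdot,i)$. Its functions $J_t$ are therefore independent of those entries, and Lemma A.6 applies conditionally on them.

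The modified and ideal runs agree until a test first fails at $x$ in life $i$. They also agree on the next-layer values used in that round, because those are computed before $x$ is processed. Thus every life-$i$ test at $x$ uses next-layer values from the modified run. Summing over $(x,i)$ gives
$$\Pr(\mathcal E^c)\le4SAHKL^2e^{-3L}\le\frac\delta8\cdot2^L\cdot4L^2e^{-3L}\le\frac\delta8.\qquad∎$$

**Lemma A.8.** *On $\mathcal E$, a test can fail only if its working sample is inaccurate. Moreover, for all $t,x,a$,*
$$\mu_t(x,a)-5\eta\sigma_t^2(x,a)\ \le\ q_t(x,a)\ \le\ \mu_t(x,a)+2^{-\ell_t(x,a)}, \tag{7}$$
*where $\ell_t(x,a)$ is the level used to compute $q_t(x,a)$.*

*Proof.* We drop the indices and write $\zeta=\zeta_j$. If both samples are accurate, then $|\hat\sigma-\check\sigma|\le2\zeta$ and
$$|\hat\mu-\check\mu|\le2\zeta\sigma+2\zeta^2\le2\zeta\hat\sigma+4\zeta^2,$$
so the test passes.

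At level $0$, (7) follows from $0\le\mu\le b_h\le1$. At level $j\ge1$, the test has passed and the check sample is accurate. Hence $|\hat\sigma-\sigma|\le3\zeta$ and
$$|\hat\mu-\mu|\le3\zeta\sigma+11\zeta^2\le\eta\sigma^2+14\zeta^2/\eta .$$
We also have $\sigma^2\le2\hat\sigma^2+18\zeta^2$ and $\hat\sigma^2\le2\sigma^2+18\zeta^2$. Since $\eta\le1$, these inequalities give
$$\mu-5\eta\sigma^2-50\zeta^2/\eta\ \le\ \hat\mu-2\eta\hat\sigma^2\ \le\ \mu+32\zeta^2/\eta .$$
Adding $2^{-j-1}=50\zeta^2/\eta$ proves (7) before clipping. Clipping preserves both bounds because $\mu\in[0,b_h]$. ∎

The working samples can be overfitted, and each restart doubles a node's sample sizes. The next lemma bounds the total effect.

**Lemma A.9.** *Let $I(x)$ be the total number of restarts at $x$. Then*
$$\Pr\Big(\mathcal E\ \text{ and }\ \sum_x2^{I(x)}>9HSL^3\Big)\le\delta/8.$$

*Proof.* The *schedule* of a run lists, for every node, the rounds in which it restarts and the rounds and modes in which it closes batches. By Theorem 4.1, each node has at most $2L^3$ such events. Each event has at most $T(L+1)$ possible descriptions. The number of possible schedules is therefore at most
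$$\big(T(L+1)+1\big)^{2L^3HS}\le2^{4HSL^4}\le e^{3HSL^4}.$$

Fix a possible schedule $\omega$, with restart counts $I^\omega(x)$. Define a *forced run* that plays no episodes and performs no tests, and instead restarts nodes and closes batches as prescribed by $\omega$. It computes estimates, sets, credits and epochs by the usual rules. Let $J_t^\omega$ be its values. Backward induction over layers shows that the whole sequence $(J_t^\omega(x))_{t\le T}$, for $x$ in layer $h$, depends only on working entries in layers $h,\dots,H$.

For a node with $I^\omega(x)\ge1$, let $F_x^\omega$ be the event that some working sample of $x$ in life $I^\omega(x)-1$ is inaccurate at some $J_t^\omega$. Condition on all working entries in layers after $h$. This determines the events $F_x^\omega$ in those layers. The events in layer $h$ are then independent, and Lemma A.6 bounds each of their probabilities. Applying this layer by layer yields
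$$\Pr\Big(\bigcap_{x:\,I^\omega(x)\ge1}F_x^\omega\Big)\le e^{-Lw(\omega)},\qquad\text{where } w(\omega)=\sum_{x:\,I^\omega(x)\ge1}2^{I^\omega(x)-1}.$$
The probability that this intersection occurs for some $\omega$ with $w(\omega)\ge4HSL^3$ is thus at most $e^{-HSL^4}\le\delta/8$.

Now let $\omega$ be the schedule of the ideal run. Its forced run has the same values as the ideal run. On $\mathcal E$, Lemma A.8 shows that $F_x^\omega$ occurs at every node that restarts. Outside the exceptional event, we conclude that
$$\sum_x2^{I(x)}\le HS+2w(\omega)\le9HSL^3.\qquad∎$$

### A.5 Optimism on Average

The following deterministic lemma is the reason for the choice of the sets $C_j$. It places no condition on how the estimates vary from round to round.

**Lemma A.10.** *Consider a completed epoch of length $\tau$ at a node $x$. Suppose that action $a$ ends the epoch at level $j$, and let $\theta=2^{1-j}\tau$. If $\theta\ge1$, then $a$ ends the epoch with credit at least $\theta$.*

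*Proof.* Suppose not. Then $a$ satisfies both conditions in (3) throughout the epoch, including at its end. In particular, $C_j$ is never empty. Consider the potential
$$\Phi=\sum_{a'\in C_j}\big(2\theta-G(a')\big),$$
where $C_j$ is evaluated at the current levels and credits. Initially $\Phi\le2\theta A$, and the term for $a$ ensures that $\Phi>\theta$ at the end.

In an active round, $J_t(x)$ equals the smallest offer, so it is at most the offer of $C_j$. The credit increments $g(a')=q_t(x,a')-J_t(x)\in[0,1]$ therefore satisfy
$$\sum_{a'\in C_j}g(a')\ \ge\ \lambda2^{-j}|C_j|\ =\ \frac{\lambda\theta}{2\tau}|C_j|\ \ge\ \frac{\lambda}{4\tau}\Phi .$$
Every updated term $2\theta-G(a')-g(a')$ exceeds $\theta-1\ge0$. Removing actions from $C_j$ can thus only lower the potential further.

It follows that each active round multiplies $\Phi$ by at most $e^{-\lambda/(4\tau)}$, and other rounds do not increase it. After $\tau$ active rounds, $\Phi\le2\theta Ae^{-\lambda/4}=\theta$. This is a contradiction. ∎

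**Lemma A.11.** *If (7) holds, then $\sum_{t=1}^T\big(J_t(x_1)-V^*\big)\le HL^2$.*

*Proof.* We first show that, for every $(x,a)$,
$$\sum_{t=1}^T\big(J_t(x)-\mu_t(x,a)\big)\le L^2. \tag{8}$$
In an inactive round, $J_t(x)=0$ and the summand is nonpositive. In an active round, (7) gives
$$J_t(x)-\mu_t(x,a)\le2^{-\ell_t(x,a)}-\big(q_t(x,a)-J_t(x)\big).$$

Fix a life and number its epochs $r=0,1,\dots$. Let $D_r$ be the sum of $2^{-\ell_t(x,a)}$ over the active rounds of epoch $r$, and let $G_r\ge0$ be the credit that $a$ earns in that epoch. The life contributes at most $\sum_r(D_r-G_r)$ to (8).

We have $D_0\le1$. If epoch $r+1$ exists, then epoch $r$ was completed. Let $\tau$ be its length and $j$ the level of $a$ at its end. Levels do not decrease, so $D_{r+1}\le2\tau\cdot2^{-j}=\theta$. By Lemma A.10, either $\theta<1$ or $G_r\ge\theta$. In both cases $D_{r+1}\le G_r+1$. A life therefore contributes at most its number of epochs, and Lemma A.3 gives (8).

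Finally, telescoping along a trajectory of $\pi^*$ gives
$$J_t(x_1)-V^*=\mathbb E_{\pi^*}\sum_{h=1}^H\big(J_t(x_h)-\mu_t(x_h,a_h)\big).$$
The law of this trajectory does not depend on $t$. Summing over $t$ and applying (8) in each layer proves the lemma. ∎

### A.6 Regret Bound

It remains to compare $J_t(x_1)$ with the cost of the policy played. Let $B_t=\mathbb E_{\pi_t}\sum_{h=1}^H\beta_t(x_h)$.

**Lemma A.12.** *If (7) holds, then $V^{\pi_t}-J_t(x_1)\le10\eta+2B_t$ for every $t$.*

*Proof.* We drop the index $t$. At a node $x$, draw $a\sim\pi(\cdot\mid x)$ and $(c,x')\sim P_{x,a}$, and set $Y=c+J(x')$. Define
$$\Delta(x)=\mathbb EY-J(x),\qquad \nu(x)=\operatorname{Var}(Y),\qquad \gamma(x)=5\eta\nu(x)+\beta(x)\ge0.$$
We have $J(x)\ge\sum_a\pi(a\mid x)q(x,a)-\beta(x)$ and $\nu(x)\ge\sum_a\pi(a\mid x)\sigma^2(x,a)$. The lower bound in (7) thus implies $\Delta(x)\le\gamma(x)$.

Since $J(x')\le Y\le1$ and $0\le J(x)\le1$,
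$$\begin{aligned}
\nu(x)&=\mathbb E(1-Y)^2-\big(1-J(x)-\Delta(x)\big)^2\\
&\le\mathbb E\big(1-J(x')\big)^2-\big(1-J(x)\big)^2+2\gamma(x).
\end{aligned}$$
Let $\Gamma=\mathbb E_\pi\sum_h\gamma(x_h)$. Summing the last display along a trajectory gives $\mathbb E_\pi\sum_h\nu(x_h)\le1+2\Gamma$. Hence $\Gamma\le5\eta(1+2\Gamma)+B$. As $\eta\le1/20$, it follows that $\Gamma\le10\eta+2B$. The lemma follows from
$$V^\pi-J(x_1)=\mathbb E_\pi\sum_h\Delta(x_h)\le\Gamma.\qquad∎$$

**Proof of Theorem 4.2.** If $\eta=1/20$, then $K\le400HS\kappa L^7$, and the trivial bound $\mathcal R(K)\le HK$ suffices. We may therefore assume that $\eta=\sqrt{HS\kappa L^7/K}$.

In the real run, let $Z_t\in[0,\lambda H]$ be the sum of $\beta_t$ along agent 1's pilot trajectory. Its conditional mean is $B_t$. Set both quantities to zero after an abort. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process
$$\exp\Big(\sum_{t'\le t}\frac{B_{t'}/2-Z_{t'}}{\lambda H}\Big)$$
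is a supermartingale. With probability at least $1-e^{-L}\ge1-\delta/8$, we therefore have
$$\sum_tB_t\le2\sum_tZ_t+2\lambda HL. \tag{9}$$

Together with Lemmas A.5, A.7 and A.9, this shows that the following all hold with probability at least $1-\delta$: the real and ideal runs coincide, $\mathcal E$ occurs, $\sum_x2^{I(x)}\le9HSL^3$, and (9) is satisfied. We work on this event, where (7) holds by Lemma A.8.

Every bonus $\lambda2^{-j}$ counted in $Z_t$ increases a counter $u_j$ by one. Moreover, $2^{-j}N_{i,j}=O(\kappa2^iL/\eta)$ and $\lambda=O(L)$. By Lemma A.3,
$$\sum_tZ_t\ \le\ \sum_x\sum_{i=0}^{I(x)}L\sum_{j=0}^{L-1}\lambda2^{-j}N_{i,j}\ =\ O\Big(\frac{\kappa L^4}{\eta}\sum_x2^{I(x)}\Big)\ =\ O\Big(\frac{HS\kappa L^7}{\eta}\Big).$$
Combining this bound with (9) and Lemmas A.11 and A.12, we obtain
$$\sum_{t=1}^T\big(V^{\pi_t}-V^*\big)\le10\eta T+2\sum_tB_t+HL^2=O\Big(\eta K+\frac{HS\kappa L^7}{\eta}\Big)=O\Big(\sqrt{HS\kappa KL^7}\Big).$$
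Each agent plays each $\pi_t$ twice. Multiplying by $2H$ accounts for this and restores the original scale of the costs. ∎

## B Minimax Optimality

The construction adapts the waiting state of Domingues et al. (2021). Here the environment chooses when to leave that state, so the agents cannot spread over different layers. The information bound follows the method of Auer et al. (2002). Costs in this appendix are on the original scale $[0,1]$.

### B.1 Notations and Definitions

Let $H_0=\lfloor H/3\rfloor\ge H/5$ and $H_1=H-H_0-1\ge H/3$. The states are *wait*, *good*, *bad*, and $S-3$ decision states. A *decision node* is a decision state in one of the layers $2,\dots,H_0+1$. There are $M=H_0(S-3)\ge HS/20$ decision nodes.

An instance assigns an action $a_x$ to each decision node $x$. Episodes start in *wait*. For a parameter $\epsilon\in(0,1/4]$, the dynamics are as follows.

- In *wait* at layer $h\le H_0$, action 1 moves to a uniformly random decision state with probability $1/(H_0-h+1)$, and otherwise stays in *wait*. Every other action leads to *bad*.
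- At a decision node $x$, action $a$ leads to *good* with probability $\frac12+\epsilon\,\mathbb I(a=a_x)$, and to *bad* otherwise.
- The states *good* and *bad* are absorbing. The cost is $1$ in *bad* at layers $h\ge H_0+2$, and $0$ everywhere else.

Transitions at unreachable nodes are arbitrary. An agent pays $H_1$ if it ends in *bad* and nothing otherwise, so $V^*=H_1(\frac12-\epsilon)$.

Let $X_k$ be the decision node reached by repeatedly playing action 1 under the table of episode $k$. It is uniform over the $M$ decision nodes and independent of the past. No agent can visit any other decision node in that episode.

### B.2 Analysis

**Proof of Theorem 5.1.** Include the learner's random seed in the history. Let $f_k(x,a)$ be the probability that agent 1 plays $a$ at $x$ in episode $k$, given the history before that episode and given $X_k=x$. As a function of the history, $f_k$ is the same for all instances, and $\sum_af_k(x,a)\le1$.

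If agent 1 does not play $a_{X_k}$ at $X_k$, it ends in *bad* with probability at least $1/2$. Therefore
$$\mathbb E\big[V^{\pi^{k,1}}\big]-V^*\ \ge\ \epsilon H_1\Big(1-\frac1M\sum_x\mathbb Ef_k(x,a_x)\Big). \tag{10}$$

Fix a decision node $x$ and the assigned actions at all other decision nodes. Let $\mathbb P_a$ be the law of the interaction when $a_x=a$. Let $\mathbb P_0$ be its law when every action at $x$ leads to *good* with probability $1/2$. Write $U_a$ for the number of episodes in which some agent plays $a$ at $x$. At most $\min\{m,A\}$ distinct actions are played at $x$ in an episode, and none is played unless $X_k=x$. Hence
$$\sum_a\mathbb E_0U_a\le\frac{K\min\{m,A\}}M .$$

Each episode counted by $U_a$ reveals exactly one outcome of $(x,a)$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)=-\tfrac12\ln(1-4\epsilon^2)\,\mathbb E_0U_a\le4\epsilon^2\,\mathbb E_0U_a .$$
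By Pinsker's and Jensen's inequalities,
$$\frac1A\sum_a\mathbb E_af_k(x,a)\le\frac1A+\frac1A\sum_a\sqrt{2\epsilon^2\,\mathbb E_0U_a}\le\frac12+\epsilon\sqrt{\frac{2K\min\{m,A\}}{MA}} .$$
The right-hand side is at most $3/4$ for
$$\epsilon=\min\Big\{\frac14,\ \sqrt{\frac{MA}{32K\min\{m,A\}}}\Big\}.$$

Now draw the actions $a_x$ independently and uniformly. Averaging (10) over this draw and summing over $k$ shows that, on some instance, agent 1 has expected regret at least $\epsilon H_1K/4$. Since $H_1\ge H/3$, $M\ge HS/20$ and $A/\min\{m,A\}\ge\kappa/2$, this is at least $c_0\min\{HK,\sqrt{H^3S\kappa K}\}$ for a universal constant $c_0>0$. ∎
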